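# WHAT A FINITE HISTORY IS WORTH: GAIN–MEMORY LAWS FOR INCREMENT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feeding recent increments back into a solver can improve it, but comparing trained models does not reveal the largest possible improvement. We study that limit for firmly nonexpansive backbones with $J$ signed, layer-dependent taps. Under any fixed positive gain cap, the optimal residual after $n$ layers is $\Theta(1/\sqrt{nJ})$ for large $n$. With cap two, this holds for every $J\le n$ and interpolates between the Krasnosel'skii–Mann and Halpern rates. On linear backbones the cap $G$ and the window act through their product $GJ$, and two unbounded taps attain Halpern's rate. Nonlinear backbones forbid this acceleration. Every finite-window method that keeps its iterates bounded, and whose net gain stays above a positive constant, has worst-case residual at least $n^{-1/2-o(1)}$. This holds whatever the signs, sizes and schedule of its history coefficients.

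## 1 INTRODUCTION

DASH-LISTA (Anonymous, 2026) corrects an unfolded solver with a finite impulse response (FIR) filter of its increments. Under a common cap on the absolute sum of the taps, four taps outperform shorter histories on its synthetic task. Its general bounds treat feedback as a perturbation and cannot show a benefit. Its provable benefit is a two-mode affine example. Two questions remain: how much can history gain under a cap, and can a larger cap replace a longer history?

For nonexpansive problems the extremes are known. Without history, the residual decays as $n^{-1/2}$. Halpern's iteration, which depends on all past increments, attains the optimal $n^{-1}$. Linear analysis cannot settle the intermediate case, because two time-varying taps can generate every residual polynomial. An obstruction to large gains must therefore involve nonlinear maps.

Contributions. **A sharp law under a shared cap.** History reduces the squared residual by a factor of order $1+GJ$. This holds on nonlinear backbones for bounded $G$, and on linear backbones until Halpern's rate is reached. **A barrier without a cap.** Boundedness on nonlinear maps limits how fast a finite-window method with positive net gain can damp a rotation. Its exponent cannot exceed $1/2$.

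## 2 Related work

Fixed-point rates. The $n^{-1/2}$ bound goes back to Brézis & Lions (1978), and Gu & Yang (2020) show that a rotation is its worst case. Lieder (2021) gives the exact Halpern rate, which is optimal (Park & Ryu, 2022). We use the potential of Diakonikolas (2020) for Halpern blocks.

Restricted memory. The closest lower bounds are those of Golowich et al. (2020a;b). They give $\Omega(n^{-1/2})$ for time-invariant linear methods and for extragradient with short steps. Their linear instances cannot cover arbitrary schedules: power-law steps accelerate extragradient on biaffine problems (see Ye & Liu, 2026, Section 1.2). Kuruzov et al. (2026) and Lerman & Zhang (2026) study windows whose coefficients come from subspace minimization or Anderson acceleration. For arbitrary time-varying taps with $J\ge2$, the best lower bound we know is the universal $\Omega(1/n)$.

Long steps and certificates. Step sizes alone do accelerate convex minimization (Altschuler & Parrilo, 2025), at a rate now known to be sharp (Ye & Liu, 2026; Jeong & Hong, 2026). Our counting argument follows the idea of multiplying the amplifications of selected long steps (Ma & Chen, 2026; Jung et al., 2026). We apply it to an operator performance-estimation certificate (Ryu et al., 2020). Triangular factorization of such certificates was used by Grimmer et al. (2026) for unrestricted memory.

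## 3 Increment feedback on a fixed backbone

### 3.1 The update and its two gains

Let $P$ be firmly nonexpansive on a real Hilbert space, with a fixed point placed at the origin. Thus $N=2P-I$ is nonexpansive, or equivalently $g=I-P$ satisfies

$$\langle g(x)-g(x'),x-x'\rangle\ge\|g(x)-g(x')\|^2. \tag{1}$$

Examples include resolvents, Douglas–Rachford splitting and, in its natural metric, ISTA. We study the direct path of DASH-LISTA with a tied backbone:

$$r_k=P(x_k)-x_k,\qquad x_{k+1}=P(x_k)+\sum_{j=0}^{J-1}b_{k,j}r_{k-j},\qquad k\ge1. \tag{2}$$

The real taps are fixed in advance, may depend on the depth $n$, and vanish for $j\ge k$. They have *cap* $G$ if $\sum_j|b_{k,j}|\le G$ for all $k$. The *net gain* is $\eta_k=1+\sum_jb_{k,j}$, so that

$$x_{k+1}=x_k+\eta_kr_k+\sum_{j\ge1}b_{k,j}(r_{k-j}-r_k).$$

Keeping only the first two terms gives DASH-LISTA's gain-matched current control. We write $g_k=-r_k$.

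### 3.2 Worst-case residual and amplification

Taking suprema over all backbones and all $\|x_1\|\le1$, define

$$\mathrm{Res}=\sup\|r_n\|,\qquad B=\sup\max_{k\le n}\|x_k\|\ge1.$$

Let $\mathrm{Res}_{\rm lin}\le\mathrm{Res}$ be the first supremum restricted to linear $P$. For $P(x)=(1-\lambda)x$ on $\mathbb C$, we have $x_k=p_k(\lambda)x_1$, where $p_k$ is a real polynomial of degree below $k$ with $p_k(0)=1$. Put $u=1-2\lambda$. The inequalities of von Neumann and Bernstein give, respectively,

$$\mathrm{Res}_{\rm lin}=\max_{|u|\le1}|\lambda p_n(\lambda)|\ge\frac1{2n}. \tag{3}$$

When $|u|=1$, the map $N$ is a rotation. With $\omega=|\lambda|$, we then have $\operatorname{Re}\lambda=\omega^2$ and

$$|1-h\lambda|^2=1-\omega^2+(h-1)^2\omega^2\qquad(h\in\mathbb R). \tag{4}$$

Throughout, $C$ and the constants in $\asymp$ are absolute.

## 4 How history changes the worst-case residual

### 4.1 Two reference cases

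**Proposition 1 (Current gain and gradient backbones).** *For $J=1$, every gain schedule has $\mathrm{Res}_{\rm lin}^2\ge1/(en)$. For any $J$ and cap $G$, some soft-thresholding backbone has $|r_n|=1/((1+G)n)$.*

*Proof.* For $J=1$, Eq. (4) gives $|\lambda p_n|^2\ge\omega^2(1-\omega^2)^{n-1}$. Take $\omega^2=1/n$. For the second claim, use threshold $\theta=1/((1+G)n)$ and $x_1=1$. Each layer moves by at most $1/n$, so all iterates are at least $\theta$. □

Proximal maps of convex functions already have residual $O(1/n)$ without feedback (Brézis & Lions, 1978). On these backbones, history therefore gains only a factor $O(1+G)$, however long the window. On general backbones the benefit grows with $J$.

### 4.2 The value of history under a shared cap

**Theorem 2 (Gain–memory law).** *Let $2\le J\le n$, and suppose $G\ge2$ or $n\ge J^3$. With infima over all $J$-tap schedules of cap $G$,*

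$$\inf\mathrm{Res}_{\rm lin}^2\asymp\frac1{n\min\{n,\,1+GJ\}},\qquad \inf\mathrm{Res}^2\le\frac{C}{n\,(1+\min\{G,1\}J)}.$$

*In particular, $\inf\mathrm{Res}^2\asymp1/(n(1+GJ))$ whenever $G\le2$.*

For $G\le1$ and $n\ge J^3$, the optimal order is attained by shared taps:

$$x_{k+1}=P(x_k)+\gamma\Big(r_k-\frac1J\sum_{j=0}^{J-1}r_{k-j}\Big),\qquad\gamma=\frac{\min\{G,1\}}2. \tag{5}$$

Missing increments are zero. At DASH-LISTA's cap $G=0.5$, the worst-case advantage over every scalar current-gain schedule is $10\log_{10}J+O(1)$ dB.

### 4.3 Removing the cap

On linear backbones, two taps suffice for Halpern's rate. For odd $n$, alternate plain steps with the corrections $\cot^2(\pi s/n)(r_k-r_{k-1})$, for $s=1,\dots,(n-1)/2$. Each pair of layers contributes the factor $1-2\lambda+\lambda^2/\sin^2(\pi s/n)$. Hence

$$p_n=\frac{1-u^n}{n(1-u)},\qquad \mathrm{Res}_{\rm lin}=\frac1n,\qquad\eta_k\equiv1.$$

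Our main result shows that such acceleration forces large amplification on some nonlinear backbone.

**Theorem 3 (Nonlinear barrier).** *Consider any real $J$-tap schedule with $\eta_k\ge\eta$ for all $k$, where $0<\eta\le1$. Then*

$$\mathrm{Res}_{\rm lin}\ge\frac{1}{L^{C}\sqrt{nB}},\qquad L=\frac{2J\log(2n)}{\eta}.$$

**Corollary 4 (The exponent remains one half).** *Suppose an infinite $J$-tap schedule has $\inf_k\eta_k>0$ and produces bounded iterates on every backbone, from every starting point. Then, for some $c>0$ and every $n\ge2$, it has $\mathrm{Res}\ge c\,n^{-1/2}(\log n)^{-C}$.*

*Proof.* It suffices to show that $B$ is bounded in $n$. Otherwise choose instances, indexed by $s\ge1$, with $\|x_1\|\le1$ and some iterate of norm at least $4^s$. Scale instance $s$ by $2^{-s}$ and take the Hilbert direct sum. The resulting backbone has an unbounded trajectory. □

Every weakly convergent method has bounded iterates. Since operators satisfying (1) are monotone and 1-Lipschitz, the corollary also applies to optimistic gradient methods on monotone Lipschitz problems. It allows arbitrary optimism weights and arbitrary step sizes bounded below by a positive constant.

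In outline, a group of layers that damps slow rotations as much as $\Lambda$ plain layers can amplify a nonlinear perturbation by about $\Lambda$. That perturbation can persist for about $\Lambda$ layers. Such groups must therefore be rare, and the total damping is nearly linear in $n$. Appendix B makes this precise.

## 5 Discussion and conclusion

Under a fixed cap, $J$ taps improve the worst-case residual by a factor of order $\sqrt J$. Large gains replace history on linear problems. Under the hypotheses of Corollary 4, they cannot improve the exponent.

Theorem 3 does not give the sharp dependence on $J$. Its positive net gain excludes repeated query points and extragradient steps that probe beyond their update, and these cases remain open. All results concern predetermined taps and a tied backbone. They do not certify trained, untied networks.

## SUPPLEMENT: PROOFS BY CLAIM

## A THE GAIN–MEMORY LAW

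### A.1 Lower bound from a zero-free disc

If $G\ge1$ and $n<GJ$, use Eq. (3). Otherwise set

$$\rho=\frac1{8(1+G)J},\qquad\omega=\frac1{32\sqrt{n(1+GJ)}}.$$

The hypotheses give $\omega\le\rho/2$. We may assume $\mathrm{Res}_{\rm lin}\le\rho$. For $|\lambda|\le\rho$,

$$\frac{p_{k+1}}{p_k}=1-\lambda-\lambda\sum_jb_{k,j}\frac{p_{k-j}}{p_k}.$$

Induction shows that each ratio is within $1/(4J)$ of one, since the earlier ratios give $|p_{k-j}/p_k|\le2$. Thus $\psi=\log\big(p_n/(1-\lambda)^{n-1}\big)$ is analytic on the disc, with $\psi(0)=0$ and $\operatorname{Re}\psi\le4Gn\rho$.

There is also a bound independent of $G$. The polynomial $\lambda p_n$ has degree at most $n$ and is bounded by $\rho$ on $|u|\le1$. It is therefore bounded by $\rho(1+2\rho)^n$ on $|\lambda|=\rho$. The maximum principle gives $\operatorname{Re}\psi\le4n\rho$.

Put $A=4\min\{G,1\}n\rho$. By Carathéodory's inequality, the $k$th Taylor coefficient of $\psi$ has modulus at most $2A/\rho^k$. These coefficients are real. At a rotation with $|\lambda|=\omega$, so that $\operatorname{Re}\lambda=\omega^2$,

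$$\log|p_n|\ge-n\omega^2-6A\omega^2/\rho^2\ge-384\,n(1+GJ)\,\omega^2=-3/8.$$

Hence $\mathrm{Res}_{\rm lin}\ge\omega/2$.

### A.2 Shared taps for any cap

The taps in Eq. (5) have cap at most $2\gamma\le G$. They come from Fejér's nonnegative kernel, which suggests the following quadratic storage function. Let

$$\xi_k=x_1-\sum_{i<k}g_i,\qquad S_{k,j}=\sum_{i=1}^jg_{k-i},\qquad\bar g_k=\frac{S_{k+1,J}}J,$$

$$V_k=\|\xi_k\|^2+\frac\gamma J\sum_{j=1}^{J-1}\|S_{k,j}\|^2.$$

Induction gives $x_k=\xi_k-\frac\gamma J\sum_{j=1}^{J-1}S_{k,j}$. Using $S_{k+1,j}=g_k+S_{k,j-1}$ and then (1),

$$\begin{aligned}V_{k+1}-V_k&=-2\langle g_k,x_k\rangle+(1+\gamma)\|g_k\|^2-\gamma J\|\bar g_k\|^2\\&\le-\tfrac12\|g_k\|^2-\gamma J\|\bar g_k\|^2.\end{aligned}$$

So $\sum\|g_k\|^2\le2$ and $\gamma J\sum\|\bar g_k\|^2\le1$.

Differences of consecutive states satisfy the same linear recursions, and (1) applies to them. Their storage function is

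$$V_k'=\|g_k\|^2+\frac\gamma J\sum_{j=1}^{J-1}\|g_k-g_{k-j}\|^2,\qquad V'_{k+1}\le V'_k-\tfrac12\|g_{k+1}-g_k\|^2.$$

Since $\sum V'_k\le6$, monotonicity gives $V_k'\le6/k$. For $j<J\le k$,

$$\|g_k-g_{k-j}\|^2\le\delta_k:=2J(V'_{k-J+1}-V'_k).$$

Therefore $V_k'\le2\|\bar g_k\|^2+3\delta_k$. For $\gamma>0$ and $n\ge J^3$, summing over $n/2<k\le n$ gives

$$\frac n2V_n'\le\frac2{\gamma J}+\frac{CJ^2}n\le\frac C{\gamma J}.$$

Together with $\|g_n\|^2\le V_n'\le6/n$, this proves the nonlinear bound when $n\ge J^3$.

### A.3 Every window length at cap two

For $J=2$, the plain iteration has $\mathrm{Res}^2\le1/n$. Otherwise let $m=\lfloor(J+1)/2\rfloor\ge2$. A Halpern block starts at $y_1=x$ and sets

$$y_{j+1}=\frac{x+jN(y_j)}{j+1},\qquad\text{so}\qquad y_j=x-\frac2j\sum_{i<j}i\,g(y_i).$$

Its taps have absolute sum $2(j-1)/(j+1)\le2$. Put

$$E_j=j\langle g(y_j),x-y_j\rangle-j(j-1)\|g(y_j)\|^2.$$

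Inequality (1) for $y_j,y_{j+1}$, multiplied by $j(j+1)$, is exactly $E_{j+1}\ge E_j$. As $E_1=0$, we obtain $\|g(y_m)\|\le\|x-y_m\|/(m-1)$.

After each block, move to $(x+y_m)/2$ in $m$ equal steps and restart. Cancelling the plain step costs one unit of cap, and the move costs less than one half. All lags are at most $2m-2<J$.

The map $x\mapsto y_m$ is nonexpansive and fixes the origin. Its average with the identity is firmly nonexpansive, so $\|x-y_m\|\le2/\sqrt t$ in block $t$. Take $t=\lfloor n/J\rfloor$, stop at $y_m$, and pad the beginning with idle layers $b_{k,0}=-1$. This gives $\mathrm{Res}^2\le C/(nJ)$.

### A.4 Large caps on linear backbones

For $G<6$ the preceding bounds suffice. Otherwise put

$$m=\max\{1,\lfloor J/4\rfloor\},\qquad M=\Big\lfloor\min\Big\{\frac{G-3}3,\frac n{2m}\Big\}\Big\rfloor,\qquad t=\Big\lfloor\frac n{2mM}\Big\rfloor.$$

The operator $g'(x)=(x-N^mx)/2=\sum_{i<m}g(N^ix)$ is evaluated by $m$ reflections. With $\zeta=u^m$, its symbol is $\lambda'=(1-\zeta)/2$. Consider

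$$q=\Big(\frac{1+\zeta^M}2\Big)^{t-1}\frac{1-\zeta^M}{M(1-\zeta)}.$$

Its real factors are $1-\lambda'$ and $1-2\lambda'+s^2\lambda'^2$ with $1\le s\le M$. A quadratic factor is realized by the two steps

$$y=x-sg'(x),\qquad x^+=y+(2s-2)g'(x)-sg'(y).$$

If $J<4$, run these steps directly. Otherwise use $m$ reflections for each step, followed by $m$ equal moves to its target. This needs lags below $4m$ and cap at most $3M+3\le G$.

Finish with a Halpern block of $m$ points, whose polynomial is $(1-u^m)/(m(1-u))$. At most $2mMt\le n$ points are used, and the beginning can again be padded. On $|u|\le1$,

$$|\lambda p_n|=\frac1{mM}\Big|\frac{1-\zeta^M}2\Big|\,\Big|\frac{1+\zeta^M}2\Big|^{t-1}\le\frac1{mM\sqrt t}.$$

Since $mM\asymp\min\{GJ,n\}$, Theorem 2 follows. □

## B THE NONLINEAR BARRIER

Write $A\lesssim A'$ for $A\le L^CA'$. By Eq. (3), we may assume $n\ge BL^{C_0}$ for a sufficiently large absolute constant $C_0$. In particular, $B\le n$.

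Unrolling (2) gives $x_j=x_1-\sum_{i<j}W_{ji}g_i$, with $W$ strictly lower triangular. Because the window is finite, $W_{ji}$ equals a constant $h_i$ for $j\ge i+J$. Set

$$T=I+W,\qquad\sigma_j=\sum_iW_{ji}=\sum_{k<j}\eta_k,\qquad X_a=\sum_{i<a}h_i.$$

Intervals of indices are integer intervals. Let $\mathbf 1_a$ be the indicator of $[a,n]$, let $\mathbf 1=\mathbf 1_1$, and let $e_i$ be the indicator of $\{i\}$. We use two facts repeatedly:

$$\sigma_{j+1}\ge\sigma_j+\eta;\qquad f=1\text{ on }[b,r]\ \Longrightarrow\ Wf-\sigma\text{ is constant on }[b+J,r]. \tag{6}$$

For $f=\mathbf 1_a$, that constant is $-X_a$. All sequences are given the value zero at an additional index $0$, which represents the fixed point.

### B.1 Boundedness defines a weighted graph

**Lemma 5 (Certificate).** *There are symmetric weights $\mu_{ij}>0$ on $[0,n]$ such that the forms*

$$\mathcal E(f,f')=\sum_{i<j}\mu_{ij}(f_i-f_j)(f'_i-f'_j),\qquad Q(f)=\mathcal E(f,Tf)$$

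*satisfy, for every real sequence $f$,*

$$Q(f)\ge(Wf)_n^2+\frac1n\sum_k\big((Wf)_k^2+f_k^2\big),\qquad\mathcal E(f,\mathbf 1)^2\le16B^2Q(f). \tag{7}$$

*Proof.* Maximize $\|x_n\|^2+\frac1n\sum_k(\|x_k\|^2+\|g_k\|^2)$ over Gram matrices of $x_1,g_1,\dots,g_n$, subject to $\|x_1\|\le1$ and (1) for all pairs in $[0,n]$. Kirszbraun's theorem, applied to $x_k\mapsto x_k-2g_k$, realizes every feasible matrix by a backbone. The value is thus at most $3B^2$.

The dual semidefinite program is strictly feasible. Indeed, $T$ is unit lower triangular, so $\sum_j\mu_{0j}g_j(Tg)_j$ dominates any given form in $g$ when the $\mu_{0j}$ are large and decrease rapidly. Take the other weights small and the multiplier of $\|x_1\|^2$ large.

Strong duality now gives positive weights with

$$x_n^2+\frac1n\sum_k(x_k^2+g_k^2)+x_1\mathcal E(g,\mathbf 1)-Q(g)\le4B^2x_1^2$$

for all scalar $x_1,g_1,\dots,g_n$. Setting $x_1=0$ proves the first claim. Dropping the squares on the left and taking the discriminant in $x_1$ proves the second. □

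Write $\mathcal E(f)=\mathcal E(f,f)$. Minimize successively over $f_n,f_{n-1},\dots,f_{r+1}$, and call the resulting form $\mathcal E_r$. It is again a graph energy, with weights $\mu^r_{ij}$ on $[0,r]$. Completing the square gives

$$D_k=\sum_{i<k}\mu^k_{ik},\qquad\mu^{k-1}_{ij}=\mu^k_{ij}+\frac{\mu^k_{ik}\mu^k_{jk}}{D_k},$$

$$\mathcal E_r(f,f')=\sum_{k\le r}D_k\tilde f_k\tilde f'_k,\qquad\tilde f_k=\frac1{D_k}\sum_{i<k}\mu^k_{ik}(f_k-f_i).$$

Thus $\mathcal E_r(f)$ increases with $r$, while each weight $\mu^r_{ij}$ decreases. Graph energies do not increase under absolute value or clipping. The energy of a pointwise maximum is at most the sum of the energies. If $0\le f\le1$ vanishes before $a$, then

$$\mathcal E_r(f)\le\sum_{k=a}^rD_k. \tag{8}$$

Put $Q_r(f)=\mathcal E_r(f,Tf)$. This is $Q$ evaluated at the extension with $\tilde f_k=0$ for $k>r$, so it is positive semidefinite.

**Lemma 6 (Causal estimates).** *If $f$ vanishes on $[0,a]$, then*

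$$Q_r(f)\le(r-a)\mathcal E_r(f),\qquad D_k\widetilde{(Wf)}_k^{\,2}\le4Q_{k-1}(f),\qquad\mathcal E_r(Wf)\le4(r-a)^2\mathcal E_r(f). \tag{9}$$

*Moreover, $1/n\le D_k\le64B^2n^2/\eta^2$, and hence $\sum_kD_k\le n^6$.*

*Proof.* The sequence with $\tilde f=e_k$ vanishes before $k$, equals one at $k$, and has $Q(f)=D_k$. By (7), $D_k\ge1/n$. The triangle inequality for $\sqrt Q$ gives $\sqrt{Q_r(f)}\le\sum_{a<k\le r}\sqrt{D_k}|\tilde f_k|$. Cauchy–Schwarz proves the first estimate.

Varying $f_k$ shows that $Q_{k-1}(f)+D_kt\big(t+\widetilde{(Wf)}_k\big)\ge0$ for all real $t$. This proves the second estimate, and summing it proves the third.

Finally, (7) and the first estimate give $\mathcal E(\mathbf 1)\le16B^2n$, which bounds $D_1$. For $k\ge2$ we have $\tilde\sigma_k\ge\eta$. Hence $\eta^2D_k\le4Q_{k-1}(\mathbf 1)\le64B^2n^2$. □

### B.2 Cuts and settled indices

An *$(a,b)$-cut of cost $F$ at $k$* is a sequence $\chi$ that vanishes on $[0,a]$, equals one on $[b,k]$, and has $\mathcal E_k(\chi)\le F$. Here $a<b\le k$.

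**Lemma 7 (Two cuts).** *Suppose there are an $(a,b)$-cut and an $(a',b')$-cut of cost $F$ at $k$, with $a'\ge b+J$. Then $D_k\le9(k-a)F/\eta^2$.*

*Proof.* Let $\chi$ be the first cut, $w=W\chi$ and $d=k-a$. By (9), $\mathcal E_k(w)\le4d^2F$ and $D_k\tilde w_k^2\le4dF$.

The second cut shows that the edges from $k$ to $[0,a']$ have total weight at most $F$. By Cauchy–Schwarz, they contribute at least $-2dF$ to $D_k\tilde w_k$. For every other $i<k$, Eq. (6) gives $w_k-w_i\ge\eta$. Therefore

$$\eta(D_k-F)-2dF\le D_k\tilde w_k\le2\sqrt{D_k\,dF}.$$

Solving this quadratic inequality proves the claim. □

Set $U=CJ^2/\eta$ with $C$ large. Call $a\le n-8J$ *settled* if $|\sigma_j-X_a|\le U$ for some $j\in[a,a+8J]$. Call $i\le n-J$ *committed* if $h_i\ge\eta/2$. The index $1$ is settled.

**Lemma 8 (Both types occur regularly).** *There is an integer $\ell$, with $100J\le\ell\lesssim1$, such that every $\ell$ consecutive indices in $[1,n]$ include a settled index and a committed index.*

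*Proof.* Split an interval without settled indices into pieces of length $4J$. Let $Y_s$ be the sum of $D_k$ over piece $s$. Suppose that piece starts at $a$ and is followed by at least two full pieces. By (6), (8) and (9), the sequences

$$\min\{1,|W\mathbf 1_a|/U\},\qquad\min\{1,|W\mathbf 1_{a+2J}|/U\}$$

are an $(a,a+J)$-cut and an $(a+2J,a+3J)$-cut at every index of piece $s+1$. Their cost is at most $256J^2(Y_s+Y_{s+1})/U^2$. Lemma 7 and the choice of $U$ give $Y_{s+1}\le(Y_s+Y_{s+1})/3$, so $Y_{s+1}\le Y_s/2$. Since $1/n\le Y_s\le n^6$, the interval has length at most $CJ\log n$.

Now take settled indices $a<a'$ with $a'-a\ge16J+4U/\eta$. Then

$$X_{a'}-X_a\ge\eta(a'-a-8J)-2U\ge\eta(a'-a)/2,$$

so some index between them is committed. □

### B.3 The coefficients $D_k$ can only grow slowly

Set $K=\lceil16\eta^{-1}\log n\rceil$ and $H=2\ell(2K+5\ell+3)$. Both are $\lesssim1$.

**Lemma 9 (Persistence).** *Suppose $(r-H,r-J]$ contains $2K$ committed indices $i$, pairwise at least $2J$ apart, each with $\mathcal E_r(e_i)\le Y$. Then $Y\gtrsim1$, and $D_k\lesssim(k-r)^2Y$ for every $k>r$.*

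*Proof.* Note that $Y\ge D_i\ge1/n$. Let $i_1<\dots<i_K$ be the first $K$ indices. Define $f$, supported on them, by

$$d_0=0,\qquad f_{i_s}=(1-d_{s-1})_+,\qquad d_s=d_{s-1}+h_{i_s}f_{i_s}.$$

Then $0\le f\le1$, and $Tf=1$ on the support of $f$. From index $i_K+J$ onward, $Tf=Wf=d_K\ge1-n^{-8}$.

We claim that $Q_k(f)\lesssim Y$ for every $k$. We have $\mathcal E_r(f)\le K^2Y$. Eq. (9) therefore gives $\mathcal E_r(Tf)\lesssim Y$ and proves the claim for $k\le r$. For $k>r$,

$$Q_k(f)=\sum_if_i\sum_{j\le k,\ j\ne i}\mu^k_{ij}\big((Tf)_i-(Tf)_j\big).$$

Fix $i$ in the support. Since $\mu^k_{ij}\le\mu^r_{ij}$, the terms with $j\le r$ sum to at most $\sqrt{Y\mathcal E_r(Tf)}\lesssim Y$. The terms with $j>r$ sum to at most $n^{-8}\mathcal E_k(e_i)\le n^{-2}\le Y$. This proves the claim.

By (7), $Q_n(f)\ge d_K^2$, so $Y\gtrsim1$. The middle estimate in (9) shows that $Wf/d_K$ is an $(i_1,i_K+J)$-cut of cost $\lesssim(k-r)Y$ at every $k>r$. The other $K$ indices supply a second cut. Apply Lemma 7. □

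Divide the indices into blocks $((t-1)H,tH]$, for $1\le t\le m=\lfloor n/H\rfloor$. Define

$$y_t=\Big(\sum_{k\in\text{block }t}D_k\Big)^{1/2},\qquad\Lambda_t=\frac{y_t}{y_{t+2}}\quad(t\le m-2).$$

By (8) and Lemma 8, Lemma 9 applies with $r=tH$ and $Y=y_t^2$. Together with Lemma 6, it gives

$$1\lesssim y_t\lesssim Bn,\qquad y_{t'}\lesssim(t'-t)\,y_t\quad(t'>t). \tag{10}$$

**Lemma 10 (Large drops are rare).** *We have $1\lesssim\Lambda_t$ and $\sum_t\Lambda_t\lesssim Bn$.*

*Proof.* Eq. (10) gives $1\lesssim\Lambda_t\lesssim Bn$. Let $t_0<\dots<t_\nu$ be congruent modulo three, with every $\Lambda_{t_i}\ge\Omega$. For some $A\lesssim1$,

$$y_{t_{i+1}}\le A(t_{i+1}-t_i)\,y_{t_i}/\Omega.$$

For $\nu\ge1$, multiplication and the arithmetic–geometric mean inequality give $n^{-3}\le y_{t_\nu}/y_{t_0}\le(An/(\nu\Omega))^\nu$. Hence $\nu\le\max\{2An/\Omega,\,3\log_2n\}$.

The number of $t$ with $\Lambda_t\ge\Omega$ is thus $\lesssim1+n/\Omega$. Integrate over $1\le\Omega\le\max_t\Lambda_t$. The range $\Omega<1$ contributes at most $n$. □

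### B.4 The drops control local linear responses

Given a real input sequence $\xi$, let $z(\lambda)$ solve $z=\xi-\lambda Wz$. For $0<\lambda\le1/2$,

$$0\le Q_r(\lambda z)=\lambda\mathcal E_r(z,\xi)-\lambda(1-\lambda)\mathcal E_r(z).$$

It follows that $\mathcal E_r(z)\le4\mathcal E_r(\xi)$ and $Q_r(\lambda z)\le\mathcal E_r(\xi)$. Using (7), we obtain, for $0\le\lambda\le1/2$,

$$\mathcal E_r(z)\le4\mathcal E_r(\xi),\qquad|z_j-\xi_j|^2\le n\,\mathcal E(\xi),\qquad|z_n-\xi_n|^2\le\mathcal E(\xi). \tag{11}$$

Write $p_{a,j}(\lambda)$ for $z_j$ when $\xi=\mathbf 1_a$. This is the response of the method restarted at $a$ with an empty buffer. Its degree is at most $j-a$, and for $j\ge a+J$ its expansion begins with $1-(\sigma_j-X_a)\lambda$.

**Lemma 11 (An index with a controlled response).** *Let $a$ lie in block $t\le m-2$. There is $j\in[a+4\ell,a+H)$ such that $|p_{a',j}(\lambda)|\lesssim\Lambda_t$ for all $a\le a'\le j$ and $0\le\lambda\le1/2$.*

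*Proof.* Put $r=a+H-1$. For $j\in[a+4\ell,r]$, let $f^j$ minimize $\mathcal E_r$ among sequences that vanish before $a$ and equal one at $j$. Let $F$ be the largest of these minima.

The sequence $\chi=\min\{1,\max_j|f^j|\}$ equals one on $[a+4\ell,r]$ and has energy at most $HF$. By (9), $\mathcal E_r(W\chi)\lesssim F$.

On $[a+4\ell+J,r]$, the values of $W\chi$ are $\eta$-separated by (6). At earlier indices it takes at most $5\ell$ values. Each of those lies at distance less than $\eta/2$ from at most one separated value. So, apart from at most $5\ell$ exceptions, each index $i$ in this range has a value at least $\eta/2$ away from all others. For such $i$,

$$\mathcal E_r(e_i)\le4\eta^{-2}\mathcal E_r(W\chi)\lesssim F.$$

By Lemma 8 and the choice of $H$, the interval $[a+4\ell+J,r-J]$ contains $2K+5\ell$ committed indices at least $\ell$ apart. Discard the exceptions and apply Lemma 9. This gives $y_{t+2}^2\lesssim F$.

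Choose $j$ attaining $F$. Every sequence $z$ vanishing before $a$ then satisfies $z_j^2\lesssim\mathcal E_r(z)/y_{t+2}^2$. For the response to $\mathbf 1_{a'}$, Eqs. (8), (10) and (11) give $\mathcal E_r(z)\le4(y_t^2+y_{t+1}^2)\lesssim y_t^2$. □

### B.5 A slow rotation survives

Choose a rotation $\lambda_0$ with $|\lambda_0|=\omega=L^{-C_1}(nB)^{-1/2}$, where $C_1$ is a sufficiently large absolute constant. Put $v_j=p_j(\lambda_0)$, so that $|v_j|\le B$.

We use Markov's inequality in the following form. If a polynomial of degree at most $d$ is bounded by $A$ on $0\le\lambda\le1/2$, its $k$th Taylor coefficient at zero has modulus at most $(4d^2)^kA$. All degrees below are at most $6H$, and we take $C_1$ large enough that $4(6H)^2\omega\le n^{-1/2}$.

**Lemma 12 (The buffer is forgotten).** *If $j,j'\le n$ both lie in $[a+100J,a+3H]$, then*

$$|v_{j'}\,p_{a,j}(\lambda_0)-v_j\,p_{a,j'}(\lambda_0)|\le n^{-3}.$$

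*Proof.* Let $\xi$ vanish before $a$, with $\xi_k=1-\lambda_0\sum_{i<a}W_{ki}v_i$ for $k\ge a$. Its response satisfies $z_k(\lambda_0)=v_k$ for $k\ge a$.

By (7)–(9), $|W_{ki}|^2\le nQ(e_i)\le n^8$. Hence $|\xi_k|\le2n^6$, and the real and imaginary parts of $\xi$ have energy at most $16n^{18}$. Eq. (11) bounds $z_k$ and $p_{a,k}$ by $n^{11}$ on $0\le\lambda\le1/2$.

Set $\Delta_k=z_kp_{a,j}-z_jp_{a,k}$, so that $\Delta_j=0$. Both inputs are constant from $a+J$ onward. Consequently, for $k\ge a+J$,

$$\Delta_{k+1}-\Delta_k=-\lambda\Big(\Delta_k+\sum_{i<J}b_{k,i}\Delta_{k-i}\Big).$$

Suppose $\lambda^s$ divides $\Delta_k$ for all $k\ge a+sJ$, where $s<100$. Then $\lambda^{s+1}$ divides all consecutive differences from $a+(s+1)J$ onward. Since $\Delta_j=0$, it divides those $\Delta_k$ themselves.

By induction, $\lambda^{100}$ divides $\Delta_{j'}$. Markov's inequality now gives $|\Delta_{j'}(\lambda_0)|\le Cn^{22}n^{-50}\le n^{-3}$. □

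*Proof of Theorem 3.* By Lemma 8, choose settled indices $1=a_0<a_1<\dots<a_S$ with gaps between $\ell$ and $2\ell$. Stop at the first one beyond $(m-2)H$.

For $1\le s\le S$, apply Lemma 11 to $a_{s-1}$. Call the resulting index $j_s$ and the corresponding drop $\Lambda^{(s)}$. Each block contains at most $H$ of these starting indices, so Lemma 10 gives $\sum_s\Lambda^{(s)}\lesssim Bn$. Put

$$\alpha=\sigma_{j_s}-X_{a_{s-1}},\qquad\alpha'=\sigma_{j_s}-X_{a_s}.$$

Lemma 11 and Markov's inequality give $|\alpha|,|\alpha'|\lesssim\Lambda^{(s)}$ and

$$|p_{a_{s-1},j_s}(\lambda_0)-(1-\alpha\lambda_0)|+|p_{a_s,j_s}(\lambda_0)-(1-\alpha'\lambda_0)|\lesssim\Lambda^{(s)}\omega^2.$$

By (4), both polynomial values have modulus at least $1/2$.

Both starting indices are settled and $\sigma$ is increasing. Therefore $\alpha'\ge-U$ and $\alpha\ge\alpha'-2U$. It follows that $|\alpha'-1|\le|\alpha-1|+2U$, and hence $(\alpha'-1)^2-(\alpha-1)^2\lesssim\Lambda^{(s)}$. Using (4) again,

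$$\left|\frac{p_{a_{s-1},j_s}(\lambda_0)}{p_{a_s,j_s}(\lambda_0)}\right|\ge1-\epsilon_s,\qquad0\le\epsilon_s\lesssim\Lambda^{(s)}\omega^2.$$

For large $C_1$, we have $\sum_s\epsilon_s\le1/4$.

Let $Z_0=1$ and $Z_s=v_{j_s}/p_{a_s,j_s}(\lambda_0)$. Then

$$|Z_s|\ge(1-\epsilon_s)|Z_{s-1}|-4n^{-3}.$$

For $s=1$ this follows from $v_{j_1}=p_{a_0,j_1}(\lambda_0)$. For $s\ge2$ it follows from Lemma 12 with start $a_{s-1}$ and indices $j_{s-1},j_s$. Thus $|Z_S|\ge1/2$.

Finally, $100J\le n-a_S\le3H$. Lemma 6 and Eqs. (8) and (11) give $|p_{a_S,n}|\lesssim Bn$ on $0\le\lambda\le1/2$. Markov's inequality and (4) then give $|p_{a_S,n}(\lambda_0)|\ge1/2$. Applying Lemma 12 to $j_S$ and $n$ yields $|v_n|\ge1/8$. Therefore

$$\mathrm{Res}_{\rm lin}\ge\omega|v_n|\ge\frac1{8L^{C_1}\sqrt{nB}}.\qquad□$$
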